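# Tight Bounds on Samples and Errors for Reconstructing the Pathway Linear Progression Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-sectional mutation data carry information on how cancer genes group into pathways and on the order in which the pathways are mutated. Raphael and Vandin proposed to recover both by finding the ordered partition of the genes that explains the data with the fewest flipped entries. For their uniform model, with $n$ genes in $K$ pathways of equal size $s$, they proved recovery with probability $1-\delta$. Their guarantee needs at least $8n^4K^{-2}\ln(2n^2/\delta)$ samples and tolerates $O(K/n^2)$ expected errors per sample.

In this work we show that, in the same model, the same method needs only $O(n\ln(n/\delta))$ samples and tolerates a small constant times $\sqrt K$ independent errors per sample. The order $\sqrt K$ is best possible: for $K\ge1024$ and $s\ge2$, the method is inconsistent at $4\sqrt K$ errors per sample. We then give a near-linear time algorithm for independent errors of any known rate $p\le1/4$. It uses $O(n\Lambda\min\{K,\Lambda\}\ln(n/\delta))$ samples, where $\Lambda=1+sp$. Both sample bounds are optimal among all methods, up to constant factors, when $s\ge2$, $3\le K\le s/\delta$, and $\delta\le1/20$.

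## 1. INTRODUCTION

A TUMOR ACQUIRES ITS DRIVER MUTATIONS one after another, but it is usually sequenced only once. The order of the mutations must therefore be inferred by comparing patients. Two patients may disrupt the same pathway through different genes, so an order that is shared by pathways can be hard to see in single genes.

Raphael and Vandin (2015) addressed this difficulty with the *pathway linear progression model*. The genes are divided into an ordered list of pathways, and a tumor has one mutation in each pathway of an initial segment of the list. The list is estimated by minimizing the number of entries of the mutation matrix that must be flipped to fit the model. Their main guarantee says that this estimate is correct when the samples are numerous and the errors are rare. For 25 genes in 5 pathways and 95% confidence, it asks for over a million samples, of which fewer than 1% may contain an error. Their simulations succeed with hundreds of samples and much more noise.

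Two questions follow. First, how many samples does the method need, and how many errors can it tolerate? Second, can another method do better? In this article we answer both, up to constant factors, for pathways of equal size and a wide range of parameters.

### 1.1. Previous work

Models of progression at the level of genes include paths (Fearon and Vogelstein, 1990), trees (Desper et al., 1999), and conjunctive Bayesian networks (Beerenwinkel et al., 2007). Gerstung et al. (2011) ordered pathways that are given in advance.

The closest work is Raphael and Vandin (2015), whose model and estimator we use. Their Theorem 2.2 gives recovery from $Kn^2\ln(2n^2/\delta)$ samples without errors. Their Theorem 2.3 considers pathways of equal size and flips one random entry of each sample with probability $q$. It gives recovery from $8\varepsilon^{-2}\ln(2n^2/\delta)$ samples, provided that $\varepsilon>0$ and
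$$q=\frac{K^2n(K-\varepsilon n^2)}{n^3(K-1)^2+n^3K-2Kn^2+2K^3}\ge0 .$$
This condition forces $\varepsilon\le K/n^2$ and, for $n\ge4$, $q\le2K/n^2$.

Cristea et al. (2017) and Mohaghegh Neyshabouri et al. (2020) developed probabilistic methods for inferring pathways together with their order. Vandin et al. (2016) proved matching sample bounds for finding a single mutually exclusive pathway. We know of no later improvement of the two guarantees above, and of no lower bound for the ordered model.

Some of our tools come from other areas. Our most general error model is the local stochastic noise of quantum error correction, where minimum-weight decoding is also analyzed by summing over competing explanations (Gottesman, 2014). Our algorithm uses a rough order of the columns to select informative rows. This idea appears in work on monotone matrices with unknown permutations (Mao et al., 2020; Liu and Moitra, 2020; Pilliat et al., 2023). Refinement in rounds on fresh data appears in noisy sorting (Mao et al., 2018). The matrix results concern squared-error losses under independent noise. Here recovery must be exact, and mutual exclusivity makes the entries of a row dependent.

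### 1.2. Contributions

First, we strengthen the guarantee for the minimum-flip estimator. In the setting of Raphael and Vandin's Theorem 2.3, $O(n\ln(n/\delta))$ samples suffice for every fixed $q<1/4$ (Theorem 2.1). This divides their sample size by a factor of order at least $n^3/K^2$. The same order of samples suffices with up to $2^{-12}\sqrt K$ expected errors per sample, under a model that allows correlated errors and unknown rates that vary among genes and patients (Theorem 2.2). That theorem also covers pathways of unequal size.

Second, we show that these results are tight for pathways of equal size $s\ge2$. For $K\ge1024$, the estimator converges to a wrong answer at $4\sqrt K$ independent errors per sample (Theorem 2.3). For $\delta\le1/20$, every method needs $\Omega(n\ln(s/\delta))$ samples, even without errors (Theorem 2.4).

Third, we treat error rates at which the estimator fails. For pathways of equal size and independent errors of known rate $p\le1/4$, we give a near-linear time algorithm (Theorem 2.5). Its sample size matches a lower bound for all methods when $s\ge2$, $3\le K\le s/\delta$, and $\delta\le1/20$.

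## 2. METHODS AND ALGORITHMS

### 2.1. Model and problem definition

The data form an $m\times n$ binary matrix $M$, with one row per sample and one column per gene. We identify a row with its set of mutated genes. A *partition* is an ordered list $\mathcal Q=(Q_1,\dots,Q_K)$ of $K\ge2$ nonempty disjoint sets that cover the genes.

A row is *valid* for $\mathcal Q$ if, for some $u\in\{0,\dots,K\}$, it consists of exactly one gene from each of $Q_1,\dots,Q_u$. The least number of flips that makes a row $r$ valid is
$$f(r,\mathcal Q)=\min_{0\le u\le K}f_u(r,\mathcal Q),\qquad f_u(r,\mathcal Q)=\sum_{k\le u}\bigl||r\cap Q_k|-1\bigr|+\sum_{k>u}|r\cap Q_k| .$$

**Pathway linear progression reconstruction problem** (Raphael and Vandin, 2015). Given $M$ with rows $r_1,\dots,r_m$, and given $K$, find a partition that minimizes $f(M,\mathcal Q)=\sum_if(r_i,\mathcal Q)$.

We write $\mathcal P=(P_1,\dots,P_K)$ for the true partition, and $\kappa(g)$ for the index of the pathway containing gene $g$. Let
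$$s=\max_k|P_k|,\qquad N=Ks .$$
We call $\mathcal P$ *balanced* if all its sets have size $s$. In that case $N=n$.

Rows are generated independently, as in the uniform model of Raphael and Vandin. A *stage* $t$ is drawn uniformly from $\{1,\dots,K\}$. The *clean row* $x$ contains one uniformly chosen gene from each of $P_1,\dots,P_t$, with independent choices. We observe $r=x\triangle F$, where $F$ is the set of errors. We consider three error models.

- **Single flip with probability $q$.** Independently of $x$, the set $F$ is one uniformly chosen gene with probability $q$, and is empty otherwise.
- **Independent errors of rate $p$.** Each gene belongs to $F$ with probability $p$, independently of everything else.
- **$p$-bounded errors.** For every set $S$ of genes, $\Pr(S\subseteq F\mid x)\le p^{|S|}$. The law of $F$ may depend on $x$ and may differ between rows.

The third model contains the second, and it contains the first with $p=q/n$. It allows up to $np$ expected errors per row. Throughout, $0<\delta<1$.

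### 2.2. Conditions for reconstruction with errors

We begin with the setting of Raphael and Vandin's Theorem 2.3. All proofs are given in the Appendix.

**Theorem 2.1.** *Let $\mathcal P$ be balanced, and let the errors be single flips with probability $q<K/(2K+4)$. If*
$$m\ge\frac{2n}{\bigl(\sqrt{1-q}-\sqrt{q(1+4/K)}\bigr)^2}\,\ln\frac{2nK}{\delta},$$
*then, with probability at least $1-\delta$, $\mathcal P$ is the unique minimizer of $f(M,\cdot)$.*

The range of $q$ contains $[0,1/4)$. For $n\ge6$ it contains every value allowed by the earlier theorem. Our main result allows a growing number of errors in every row.

**Theorem 2.2.** *Let $\mathcal P$ be any partition, and let the errors be $p$-bounded with $Np\le2^{-12}\sqrt K$. If*
$$m\ge7N\ln\frac{6nK}{\delta},$$
*then, with probability at least $1-\delta$, $\mathcal P$ is the unique minimizer of $f(M,\cdot)$.*

Taking $p=0$ replaces the factor $Kn^2$ in the earlier error-free bound by $O(Ks)$.

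The square root has a simple cause. If many late pathways are merged into one set, false positives make that set look mutated in most samples. Placing it first then saves flips in most samples, and costs flips only in the few samples of very late stage.

**Theorem 2.3.** *Let $\mathcal P$ be balanced with $s\ge2$, and let the errors be independent of rate $p$, where $4\sqrt K\le np\le K/8$. Then some partition $\mathcal Q$ satisfies $\mathbf Ef(r,\mathcal Q)\le\mathbf Ef(r,\mathcal P)-1/8$. Hence the probability that $\mathcal P$ minimizes $f(M,\cdot)$ tends to $0$ as $m\to\infty$.*

This range of $p$ is nonempty for $K\ge1024$, so the order $\sqrt K$ in Theorem 2.2 cannot be increased.

We next bound the performance of arbitrary methods. Put
$$\Lambda=1+sp,\qquad\Gamma=\Lambda\min\{K,\Lambda\}.$$

**Theorem 2.4.** *Let $s\ge2$ and $\delta\le1/20$. Suppose that a possibly randomized method recovers every balanced $\mathcal P$ from $m$ rows with probability at least $1-\delta$.*

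*(a) With no errors, single flips, or independent errors, $m\ge\frac{n}{34}\ln\frac s\delta$.*

*(b) With independent errors of rate $p\le1/4$ and $K\ge3$, $m\ge\frac{n\Gamma}{140}\ln\frac s\delta$.*

If $K\le s/\delta$, then $\ln(n/\delta)\le2\ln(s/\delta)$. Under this additional condition, part (a) shows that the sample sizes in Theorem 2.1 (for fixed $q<1/4$) and Theorem 2.2 (for balanced $\mathcal P$) have optimal order.

### 2.3. Algorithm

We now give an algorithm that attains the bound in part (b). Assume that $\mathcal P$ is balanced and that the errors are independent of known rate $p\le1/4$. In a row of stage $t$, call a gene $g$ *active* if $\kappa(g)\le t$. An inactive gene is observed as mutated with probability $p$, and an active gene with probability
$$p_1=p+(1-2p)/s .$$

The algorithm maintains labels $\ell(g)\in\{1,\dots,K\}$. We call them *$R$-accurate* if $|\ell(g)-\kappa(g)|<R$ for all $g$. Initially all labels are 1. There is one round for each $R=2^{\lceil\log_2K\rceil},\dots,4,2$, and its purpose is to turn $R$-accurate labels into $(R/2)$-accurate labels. The round reads
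$$m_R=\bigl\lceil2^{18}\,n\Gamma R^{-1}\ln(n^3/\delta)\bigr\rceil$$
fresh rows and performs four steps.

1. **Form blocks.** Let $w=4R+\lceil128\Lambda\rceil$ and $w_i=2^iw$ for $i\ge0$. For each $k$, the $i$th *left block* consists of the genes with $k-2w_i<\ell(g)\le k-w_i$. The $i$th *right block* consists of those with $k+w_i\le\ell(g)<k+2w_i$. A block is used only if its whole interval of labels lies in $\{1,\dots,K\}$.
2. **Select rows.** A block $B$ is *high* in row $r$ if $|r\cap B|>|B|(p+p_1)/2$. A row is *selected for $k$* if all left blocks of $k$ are high and no right block of $k$ is high.
3. **Compare genes.** If $|\ell(g)-\ell(h)|\ge2R$, the gene with the smaller label precedes the other. Otherwise let $k=\min\{\ell(g),\ell(h)\}$. The gene that is mutated in more of the rows selected for $k$ precedes the other. Ties are broken arbitrarily.
4. **Relabel.** Give each gene $g$ the label $1+\lfloor\#\{h:h\text{ precedes }g\}/s\rfloor$.

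The output is the partition given by the final labels. The blocks leave a gap around $k$, so that the selection does not look at the pathways of the two genes being compared. This prevents mutual exclusivity from biasing the comparison.

**Theorem 2.5.** *Let $\mathcal P$ be balanced, and let the errors be independent of known rate $p\le1/4$. The algorithm reads $m=O(n\Gamma\ln(n/\delta))$ rows, performs $O(mn\log K)$ arithmetic operations, and returns $\mathcal P$ with probability at least $1-\delta$.*

Suppose in addition that $s\ge2$, $3\le K\le s/\delta$, and $\delta\le1/20$. Theorems 2.4 and 2.5 then show that the optimal number of samples is, up to absolute constants,
$$\ln\frac n\delta\ \times\ \begin{cases}n,&p\le K/n,\\ n^3p^2/K^2,&K/n\le p\le K^2/n,\\ n^2p,&p\ge K^2/n.\end{cases}$$
In particular, $O(n\ln(n/\delta))$ samples suffice throughout the range of Theorem 2.3, where minimizing flips is inconsistent.

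## 3. NUMERICAL COMPARISON

Table 1 evaluates the guarantees for two model sizes simulated by Raphael and Vandin (2015). Its entries are values of the proved bounds. We have not run new experiments.

**Table 1.** Samples sufficient under single flips, for $\delta=0.05$

| $(n,K)$ | Guarantee | $q=0$ | $q=0.01$ | $q=0.1$ | $q=0.2$ |
|---|---|---|---|---|---|
| (16, 4) | Raphael and Vandin, Theorem 2.3 | $3.0\times10^5$ | $1.2\times10^6$ | not covered | not covered |
| (16, 4) | Theorem 2.1 here | 252 | 345 | 999 | 3,660 |
| (25, 5) | Raphael and Vandin, Theorem 2.3 | $1.3\times10^6$ | not covered | not covered | not covered |
| (25, 5) | Theorem 2.1 here | 426 | 575 | 1,549 | 4,913 |

The constants $2^{-12}$ in Theorem 2.2 and $2^{18}$ in the algorithm are not optimized. Those two results determine orders of growth, and they do not give useful numbers at these sizes.

## 4. CONCLUSIONS

In this article we determine the limits of minimum-flip reconstruction for balanced pathways of size at least two. The method needs a number of samples nearly linear in the number of genes, and for large $K$ it tolerates $\Theta(\sqrt K)$ errors per sample. A different, near-linear time algorithm tolerates order $K$ independent errors of known rate per sample, with the same order of samples.

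Several questions remain. Our upper and lower bounds contain $\ln(n/\delta)$ and $\ln(s/\delta)$ respectively, and these differ in order when $K$ is superpolynomial in $s/\delta$. The algorithm assumes equal pathway sizes and a known error rate. Finally, all our results assume that stages, and genes within a pathway, are chosen uniformly.

## 5. APPENDIX

### 5.1. Minimizing flips is not enough: an example

**Proof of Theorem 2.3.** For a partition $\mathcal Q$, let $S^{\mathcal Q}(u)$ be the walk that starts at $0$ and whose $k$th step is $+1$ if $r$ meets $Q_k$, and $-1$ otherwise. The definition of $f_u$ gives
$$f(r,\mathcal Q)=|r|-\max_{0\le u\le K}S^{\mathcal Q}(u).$$

Let $\lambda=sp$, so that $\lambda\le1/8$ and $\lambda^2K\ge16$. Let $j=\lceil4/\lambda\rceil\le\sqrt K+1<K$. From the union of the last $j$ pathways, remove $j-1$ genes and call the remainder $Q_1$. Put $Q_{k+1}=P_k$ for $1\le k\le K-j$, and let the removed genes form the last $j-1$ sets, as singletons. Then
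$$f(r,\mathcal P)-f(r,\mathcal Q)\ge S^{\mathcal Q}(1)-Y,\qquad Y=\max_{u\le K}S^{\mathcal P}(u)-\max_{u\le K-j}S^{\mathcal P}(u).$$

Given $x$, the entries of $r$ are independent, and each is 1 with probability at least $p$. Since $|Q_1|\ge js/2$, we have $\mathbf ES^{\mathcal Q}(1)\ge1-2e^{-\lambda j/2}\ge1-2e^{-2}>0.72$.

The variable $Y$ counts the indices $u>K-j$ at which $S^{\mathcal P}$ exceeds all its earlier values. Given the stage $t$, the steps after $t$ are independent and equal $+1$ with probability at most $1/8$. Each such step $\xi$ has $\mathbf E3^\xi\le2/3$. Thus, for $u>t$,
$$\Pr\bigl(S^{\mathcal P}(u)>S^{\mathcal P}(t)\mid t\bigr)\le\tfrac13\bigl(\tfrac23\bigr)^{u-t}.$$
These bounds sum to less than 1 over $t<u$, and there are $K-u+1$ stages $t\ge u$. So $u$ is counted with probability at most $(K-u+2)/K$. It follows that
$$\mathbf EY\le\frac{j(j+3)}{2K}\le\frac{(4+\lambda)(4+4\lambda)}{2\lambda^2K}<0.59 .$$
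The expected saving exceeds $0.72-0.59>1/8$. The last assertion follows from the law of large numbers. ■

### 5.2. Proofs

For a competing partition $\mathcal Q$, define
$$D_k=Q_k\setminus P_k,\qquad D=\bigcup_kD_k,\qquad d=|D|,$$
$$\alpha=\Pr(x\text{ is not valid for }\mathcal Q),\qquad\Delta=f(r,\mathcal Q)-f(r,\mathcal P).$$
A subscript $i$ refers to row $i$. The first lemma shows that each misplaced gene adds to the probability of an invalid row. This is what pays for a union bound over all partitions.

**Lemma 5.1.** *(a) Both $d$ and $s\,\mathbf E|x\cap D|$ are at most $2N\alpha$.*

*(b) Suppose that every $\mathcal Q$ in a family of partitions different from $\mathcal P$ satisfies $\Pr(\sum_i\Delta_i\le0)\le e^{-m\tau\alpha}$, where $\tau>0$. If $m\ge(2N/\tau)\ln(2nK/\delta)$, then with probability at least $1-\delta$ every member has $\sum_i\Delta_i>0$.*

**Proof.** Draw $g_k$ uniformly from $P_k$, independently for all $k$. Let $y_t=\{g_1,\dots,g_t\}$, so that $x=y_t$ for an independent uniform stage $t$. The empty row $y_0$ is valid for $\mathcal Q$. If $y_{t-1}$ and $y_t$ are both valid for $\mathcal Q$, then $g_t\in Q_t$. Hence $|y_K\cap D|$ is at most twice the number of invalid rows among $y_1,\dots,y_K$, and
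$$\mathbf E|y_K\cap D|\le2K\alpha .$$
Part (a) follows because $x\subseteq y_K$ and every gene lies in $y_K$ with probability at least $1/s$.

At most $(nK)^d/d!$ partitions have $d$ misplaced genes. Put $z=nKe^{-m\tau/(2N)}\le\delta/2$. By (a), the failure probability in (b) is at most $\sum_{d\ge1}z^d/d!\le2z\le\delta$. ■

We also use the following form of Chernoff's bound. Let $Z_i\ge-1$ be independent integer variables with $\Pr(Z_i\ge1)\ge a$ and $\Pr(Z_i=-1)\le b$, where $b<a$. Then
$$\Pr\Bigl(\sum_{i=1}^mZ_i\le0\Bigr)\le\exp\bigl(-m(\sqrt a-\sqrt b)^2\bigr).\tag{1}$$
Indeed, $\mathbf E\theta^{Z_i}\le1-(1-\theta)a+(\theta^{-1}-1)b$ for $0<\theta<1$. Apply Markov's inequality with $\theta=\sqrt{b/a}$, or let $\theta\to0$ if $b=0$.

**Proof of Theorem 2.1.** Fix $\mathcal Q\ne\mathcal P$. Since $f(r,\mathcal P)\le1$, we have $\Delta\ge-1$. If $x$ is invalid for $\mathcal Q$ and there is no flip, then $\Delta\ge1$. Thus $\Pr(\Delta\ge1)\ge(1-q)\alpha$.

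The event $\Delta=-1$ requires a flip that produces a row valid for $\mathcal Q$ and invalid for $\mathcal P$. The case in which $x$ is invalid for $\mathcal Q$ contributes probability at most $q\alpha$.

Suppose that $x$ is valid for $\mathcal Q$ and has stage $t$. The flip must add a gene of $Q_{t+1}$ or delete the gene of $x\cap Q_t$. As the result is invalid for $\mathcal P$, the flipped gene lies in $D_{t+1}\cup D_t$, where $D_{K+1}=\emptyset$. Averaging over $t$, this case contributes at most $2qd/(nK)\le4q\alpha/K$, by Lemma 5.1(a).

Apply (1) with $a=(1-q)\alpha$ and $b=q(1+4/K)\alpha$, and then apply Lemma 5.1(b). ■

We now prepare for Theorem 2.2 and assume its hypotheses. Let $e_g$ be the indicator of $g\in F$. For a set $S$ of genes, put
$$\phi^0(S)=|r\cap S|-|F\cap S|,\qquad\phi^1(S)=\bigl||r\cap S|-1\bigr|-|F\cap S| .$$
Let $\phi_k(u)$ be $\phi^1(Q_k)$ if $k\le u$, and $\phi^0(Q_k)$ otherwise. Then $f_u(r,\mathcal Q)=|F|+\sum_k\phi_k(u)$. Since $f(r,\mathcal P)\le|F|$,
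$$\Delta\ge\min_u\sum_k\phi_k(u).\tag{2}$$

Direct computation gives
$$\phi^0(S)=\sum_{g\in x\cap S}(1-2e_g),\qquad\phi^1(S)\ge\phi^0(S)-1.\tag{3}$$
If $x\cap S=\emptyset$, then $\phi^1(S)$ is $-1$ when $S$ contains an error and $1$ otherwise. If $x\cap S=\{h\}$, then $\phi^1(S)$ is $-2$ when $h$ and another gene of $S$ are both errors, and $0$ otherwise.

Set $\rho=1/32$. Call $S$ *light* if $|S|\le4N/\sqrt K$, and *heavy* otherwise. The hypothesis on $p$ gives
$$p\le sp\le2^{-12},\qquad Np^2/\rho^2\le2^{-14},\qquad p|S|\le\rho^2\ \text{ for light }S.$$
For light $S$, the identities above bound $\rho^{\phi^0(S)}$ and $\rho^{\phi^1(S)}$ by the following polynomials. The last column bounds the value of each polynomial when every $e_g$ is replaced by $p$.
$$\begin{array}{lll}
\text{case}&\text{polynomial}&\text{value at most}\\ \hline
\phi^0,\ x\cap S=\emptyset&1&1\\
\phi^1,\ x\cap S=\{h\}&1+\rho^{-2}e_h\sum_{g\in S\setminus\{h\}}e_g&\exp(p^2|S|/\rho^2)\\
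\phi^0,\ |x\cap S|\ge1&\prod_{g\in x\cap S}(\rho+e_g/\rho)&1/8\\
\phi^1,\ x\cap S=\emptyset&\rho+\rho^{-1}\sum_{g\in S}e_g&1/8\\
\phi^1,\ |x\cap S|\ge2&\rho^{-1}\prod_{g\in x\cap S}(\rho+e_g/\rho)&1/8
\end{array}\tag{4}$$

A product of such polynomials over disjoint sets is multilinear with nonnegative coefficients. Because the errors are $p$-bounded, its expectation given $x$ is at most its value at $e_g=p$. Factors of the first two kinds together contribute at most $\eta=\exp(2^{-14})$.

**Lemma 5.2.** *Let $S_1,\dots,S_J$ be disjoint light sets, and let*
$$\Psi=\min_{0\le u\le J}\Bigl(\sum_{j\le u}\phi^1(S_j)+\sum_{j>u}\phi^0(S_j)\Bigr).$$
*Then $\mathbf E[\rho^\Psi\mid x]\le2$. If $(S_1,\dots,S_J)$ is a partition for which $x$ is invalid, then $\mathbf E[\rho^\Psi\mid x]\le1/2$.*

**Proof.** Let
$$v(u)=\#\{j\le u:|x\cap S_j|\ne1\}+\#\{j>u:x\cap S_j\ne\emptyset\}.$$
Bounding $\rho^\Psi$ by a sum over $u$ and using (4), we get $\mathbf E[\rho^\Psi\mid x]\le\eta\sum_u8^{-v(u)}$.

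If $u<j\le u'$, then $j$ is counted in $v(u)$ or in $v(u')$. Hence $u'-u\le v(u)+v(u')$, and at most $2v+1$ indices $u$ have $v(u)=v$. Now $\sum_{v\ge1}(2v+1)8^{-v}=23/49$. The expectation is therefore at most $\eta(1+23/49)\le2$. If $x$ is invalid, no $u$ has $v(u)=0$, and the bound becomes $23\eta/49\le1/2$. ■

**Proof of Theorem 2.2.** We treat two classes of partitions $\mathcal Q\ne\mathcal P$.

*Case 1: all sets of $\mathcal Q$ are light.* We show that, for every row,
$$\mathbf E\rho^\Delta\le1-\tfrac25\alpha.\tag{5}$$
When $x$ is invalid for $\mathcal Q$, (2) and Lemma 5.2 give $\mathbf E[\rho^\Delta\mid x]\le1/2$.

Suppose that $x$ is valid for $\mathcal Q$ and has stage $t$. For $k\le t$ write $x\cap Q_k=\{h_k\}$. We use $\rho^\Delta\le1+\rho^\Delta\mathbf 1[\Delta<0]$.

Assume $\Delta<0$, and let $u$ minimize $f_u(r,\mathcal Q)$. Then $f_u(r,\mathcal Q)<f_u(r,\mathcal P)$. So for some $k$, the value $\phi_k(u)$ is smaller than the corresponding value computed for $P_k$. The sets $P_k$ and $Q_k$ contain equally many genes of $x$. If $k>\max\{t,u\}$, both values are zero. This leaves two possibilities.

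- *Type A: $\min\{t,u\}<k\le\max\{t,u\}$.* Then $\phi_k(u)=-1$, while the value for $P_k$ is $1$. If $t<k\le u$, then $Q_k$ contains an error and $P_k$ does not. If $u<k\le t$, then $h_k$ is an error and the gene of $x\cap P_k$ is not. Either way $D_k$ contains an error. Put $W_{k,u}=\rho^{-1}\sum_{g\in D_k}e_g$.
- *Type B: $k\le\min\{t,u\}$.* Then $\phi_k(u)=-2$, while the value for $P_k$ is $0$. So $h_k$ and another gene $g\in Q_k$ are errors, and they are not both in $P_k$. Put $W_{k,u}=\rho^{-2}e_{h_k}\sum_ge_g$, summing over $g\in Q_k\setminus\{h_k\}$ with $\{g,h_k\}\not\subseteq P_k$. This sum has at most $|D_k|+s\mathbf 1[h_k\in D]$ terms.

In both situations $\rho^{\phi_k(u)}\le W_{k,u}$. By (2),
$$\rho^\Delta\mathbf 1[\Delta<0]\le\sum_{u=0}^K\ \sum_{k\le\max\{t,u\}}W_{k,u}\prod_{j\ne k}\rho^{\phi_j(u)} .$$
Each $W_{k,u}$ is multilinear, has nonnegative coefficients, and involves only genes of $Q_k$. We may therefore bound the other factors by (4) and substitute $e_g=p$. Each $j\ne k$ with $\min\{t,u\}<j\le\max\{t,u\}$ contributes at most $1/8$.

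A term of Type A has conditional expectation at most $\eta\rho^{-1}p|D_k|\,8^{-(|u-t|-1)}$. For fixed $k$, the sum of $8^{-(|u-t|-1)}$ over all pairs $(t,u)$ of Type A is at most $2(8/7)^2$. Each stage has probability $1/K$. By Lemma 5.1(a), the total expectation of these terms is at most
$$\frac{3pd}{K\rho}\le\frac{6sp}{\rho}\,\alpha\le\frac3{64}\,\alpha .$$

For Type B we use $\sum_u8^{-|u-t|}\le9/7$. The total expectation of these terms is at most
$$\frac{2p^2}{\rho^2}\bigl(d+s\,\mathbf E|x\cap D|\bigr)\le\frac{8Np^2}{\rho^2}\,\alpha\le2^{-11}\alpha .$$

Thus $\mathbf E\rho^\Delta\le(1-\alpha)+\alpha/2+3\alpha/64+2^{-11}\alpha$, which proves (5). Markov's inequality gives $\Pr(\sum_i\Delta_i\le0)\le e^{-2m\alpha/5}$. By Lemma 5.1(b), with probability at least $1-\delta/3$ every partition in Case 1 costs more than $\mathcal P$.

*Case 2: some set of $\mathcal Q$ is heavy.* For each gene $g$, let
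$$T_g=\sum_i\mathbf 1[g\in x_i](1-2e_{i,g}),\qquad\pi_g=\Pr(g\in x)\ge\frac{K-\kappa(g)+1}{N}.$$
Each summand $Z$ of $T_g$ satisfies $\mathbf E2^{-Z}\le1-\pi_g(1-3p)/2\le e^{-0.499\pi_g}$. Hence
$$\Pr(T_g\le m\pi_g/2)\le e^{-m\pi_g(0.499-(\ln2)/2)}\le e^{-m/(7N)}.$$
With probability at least $1-\delta/3$, all genes therefore have $T_g>m\pi_g/2$. Each pathway has at most $s$ genes. On this event, every heavy set $S$ consequently satisfies
$$\sum_{g\in S}T_g\ge\frac m{2N}\sum_{j=1}^{|S|}\Bigl\lceil\frac js\Bigr\rceil\ge\frac{m|S|^2K}{4N^2}>4m.\tag{6}$$

Let $\Psi_i$ be the variable of Lemma 5.2 for row $i$ and the light sets of $\mathcal Q$, taken in their order. Then $\Pr(\sum_i\Psi_i\le-m)\le(2\rho)^m=16^{-m}$. There are at most $K^n$ partitions, and $K^n16^{-m}\le\delta/3$. So with probability at least $1-\delta/3$, every $\mathcal Q$ has $\sum_i\Psi_i>-m$.

On these two events, (2), (3), and (6) give
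$$\sum_i\Delta_i\ge\sum_i\Psi_i+\sum_{k:\,Q_k\text{ heavy}}\Bigl(\sum_{g\in Q_k}T_g-m\Bigr)>-m+3m>0$$
for every partition in Case 2. The three failure probabilities add up to at most $\delta$. ■

**Proof of Theorem 2.4.** *(a)* Both kinds of errors can be simulated from the clean matrix without knowing $\mathcal P$. It is therefore enough to consider data without errors.

Choose $\mathcal P$ uniformly among balanced partitions. Every balanced partition for which all rows are valid gives the data the same probability, namely $\prod_iK^{-1}s^{-|x_i|}$. If $P_{K-1}$ and $P_K$ each contain a gene that is never mutated, exchanging these two genes gives a second such partition. The error probability of any method is thus at least half the probability of this event.

By Markov's inequality, with probability at least $1/2$ there are at most $4m/K$ rows of stage at least $K-1$. Condition on such a sequence of stages. The two pathways are then sampled independently. If one of them is sampled $j\le4m/K$ times, its number $Y$ of unseen genes satisfies
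$$\mathbf EY=s(1-1/s)^j\ge\mu:=s\,4^{-4m/n},\qquad\mathbf EY^2\le\mathbf EY+(\mathbf EY)^2 .$$
The second inequality uses $1-2/s\le(1-1/s)^2$. By Cauchy–Schwarz, $\Pr(Y>0)\ge\mu/(1+\mu)$. Therefore
$$\delta\ge\frac14\Bigl(\frac\mu{1+\mu}\Bigr)^2 .$$
Since $\delta\le1/20$, we must have $\mu<1$, and then $\delta\ge\mu^2/16$. This gives $4^{8m/n}\ge s^2/(16\delta)\ge(s/\delta)^{1/3}$. As $24\ln4<34$, part (a) follows.

*(b)* Let $\lambda=sp$. If $\lambda<1$, then $\Gamma\le4$ and (a) suffices. Assume $\lambda\ge1$. We use the standard reduction to $\chi^2$ divergences (Tsybakov, 2009), and begin by bounding the divergence.

Take expectations under the law $\nu$ in which all entries of a row are independent Bernoulli($p$) variables. Let $\psi_g=(1-p)/p$ if $g\in r$, and $\psi_g=p/(1-p)$ otherwise. Then $\mathbf E\psi_g=1$ and
$$\operatorname{Var}\psi_g=\frac{(1-2p)^2}{p(1-p)}\le\frac1p .$$
The density of a row with respect to $\nu$ is
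$$\mathcal L=\frac1K\sum_{t=1}^K\Pi_t,\qquad\Pi_t=\prod_{k\le t}L_k,\qquad L_k=\frac1s\sum_{g\in P_k}\psi_g .$$
The $L_k$ are positive and independent, with $\mathbf EL_k=1$ and $\mathbf EL_k^2\le1+1/\lambda$.

Exchange a gene $g\in P_{K-1}$ with a gene $h\in P_K$, and call the new density $\mathcal L'$. Put $A=L_{K-1}-\psi_g/s$ and $B=L_K-\psi_h/s$. Expanding the last two terms of $\mathcal L'$ and $\mathcal L$ gives
$$\mathcal L'-\mathcal L=\frac{\Pi_{K-2}\,\Xi}K,\qquad\Xi=\frac{\psi_h-\psi_g}s\,(1+B-A).$$
The two factors of $\Xi$ are independent, and $\mathbf EA=\mathbf EB$. Hence
$$\mathbf E\,\Xi^2\le\frac2{s\lambda}\Bigl(1+\frac2\lambda\Bigr)\le\frac6{s\lambda}.$$

Let $j=\min\{K-2,\lceil\lambda\rceil\}$ and $I=\{K-1-j,\dots,K-2\}$. The inequality between arithmetic and harmonic means gives
$$\frac1{\mathcal L}\le\frac K{j^2}\sum_{t\in I}\frac1{\Pi_t}.$$
For $t\in I$ we have $\mathbf E[\Pi_{K-2}^2/\Pi_t]\le(1+1/\lambda)^{j-1}\le e$. Also, $\Xi$ is independent of $L_1,\dots,L_{K-2}$. Since $j\ge\min\{K,\Lambda\}/3$ and $\lambda\ge\Lambda/2$,
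$$\chi^2:=\mathbf E\frac{(\mathcal L'-\mathcal L)^2}{\mathcal L}\le\frac{6e}{nj\lambda}\le\frac{98}{n\Gamma}.$$

There are $s^2$ distinct exchanges. When the truth is $\mathcal P$, one of the resulting partitions $\mathcal P'$ is returned with probability at most $\delta/s^2$. When the truth is $\mathcal P'$, it is returned with probability at least $1-\delta$. Cauchy–Schwarz, applied to the likelihood ratio of the $m$ rows, yields
$$(1-\delta)^2\le\frac\delta{s^2}\,(1+\chi^2)^m .$$
As $(1-\delta)^2s\ge1$, we obtain $m\ge(n\Gamma/98)\ln(s/\delta)$. ■

**Proof of Theorem 2.5.** The initial labels are accurate enough for the first round. Condition on the earlier rounds, and suppose that the current labels are $R$-accurate. Note that $p_1\le\Lambda/s$ and $p_1-p\ge1/(2s)$.

*Block tests.* An $i$th block $B$ spans $w_i\ge4R$ labels. It therefore contains at least $w_i-2R+2\ge w_i/2$ whole pathways, so $|B|\ge sw_i/2$.

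Fix the stage of a row. If all genes of $B$ are inactive, then $|r\cap B|$ is binomial with parameters $|B|$ and $p$.

Suppose instead that all genes of $B$ are active. For real $\theta$, put $a=1-p+pe^\theta$ and $b=p+(1-p)e^\theta$. A pathway with $j$ genes in $B$ contributes to $\mathbf Ee^{\theta|r\cap B|}$ the factor
$$a^j\Bigl(1+\frac js\Bigl(\frac ba-1\Bigr)\Bigr)\le\Bigl(a+\frac{b-a}s\Bigr)^j=(1-p_1+p_1e^\theta)^j,$$
by Bernoulli's inequality. Different pathways are independent given the stage. Hence the Chernoff bounds for a binomial with parameters $|B|$ and $p_1$ apply to $|r\cap B|$.

For a binomial with mean $\mu$, these bounds are $e^{-z^2/(2\mu)}$ for a downward deviation $z$, and $e^{-z^2/(2\mu+2z/3)}$ for an upward deviation $z$. Take $z=|B|(p_1-p)/2$. The probability that an entirely active block is not high, or that an entirely inactive block is high, is at most
$$\exp\Bigl(-\frac{|B|(p_1-p)^2}{8p_1}\Bigr)\le\exp\Bigl(-\frac{w_i}{64\Lambda}\Bigr)\le\exp(-2^{i+1}).\tag{7}$$

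*Selected rows.* Fix $k$, and let $\sigma$ be the indicator that a row is selected for $k$. Genes in left blocks have $\kappa<k-3R$, and genes in right blocks have $\kappa>k+3R$. If $|t-k|<3R$, the former are active and the latter are inactive. By (7),
$$\Pr(\sigma=1\mid t)\ge1-2\sum_{i\ge0}\exp(-2^{i+1})\ge\tfrac12\qquad\text{for }|t-k|<3R.\tag{8}$$

If $t\le k-3w_i$, the $i$th left block is used and is entirely inactive. If $t\ge k+3w_i$, the $i$th right block is used and is entirely active. In either case $\Pr(\sigma=1\mid t)\le\exp(-2^{i+1})$. Group the stages with $|t-k|\ge3w$ into the ranges $3w_i\le|t-k|<6w_i$. This gives
$$\sum_t\Pr(\sigma=1\mid t)\le6w+\sum_{i\ge0}6w_i\exp(-2^{i+1})\le8w .$$
The left side is also at most $K$, and $w\le69R\Lambda$. Therefore
$$\Pr(\sigma=1)\le552R\min\{K,\Lambda\}/K.\tag{9}$$

*Comparisons.* Let $\kappa(h)-\kappa(g)\ge R/2$. We bound the probability that $g$ fails to precede $h$. If their labels differ by at least $2R$, accuracy implies $\ell(g)<\ell(h)$, and the comparison is correct.

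Otherwise let $k$ be the smaller label. Both $\kappa(g)$ and $\kappa(h)$ are at distance less than $3R$ from $k$. No block of $k$ meets their pathways, so given $t$, the indicator $\sigma$ is independent of the entries for $g$ and $h$. Put
$$Z=\sigma\bigl(\mathbf 1[g\in r]-\mathbf 1[h\in r]\bigr).$$
By (8) and (9),
$$\mathbf EZ=\frac{p_1-p}K\sum_{t=\kappa(g)}^{\kappa(h)-1}\Pr(\sigma=1\mid t)\ge\frac R{8n},\qquad\mathbf EZ^2\le2p_1\Pr(\sigma=1)\le\frac{1104R\Gamma}n .$$
With $a=\Pr(Z=1)$ and $b=\Pr(Z=-1)$, we have
$$(\sqrt a-\sqrt b)^2\ge\frac{(\mathbf EZ)^2}{2\,\mathbf EZ^2}\ge\frac R{2^{18}n\Gamma}.$$
By (1) and the choice of $m_R$, the comparison fails with probability at most $\delta/n^3$.

*New labels.* Suppose that all these comparisons are correct. Then the number of genes preceding $g$ is at least $s(\kappa(g)-R/2)$ and at most $s(\kappa(g)+R/2-1)-1$. The new labels are therefore $(R/2)$-accurate. There are at most $n$ rounds and $n^2$ comparisons per round. With probability at least $1-\delta$ the final labels are 1-accurate, which means that they equal $\kappa$.

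*Resources.* Since $\sum_R1/R<1$, the number of rows read is at most $2^{18}n\Gamma\ln(n^3/\delta)+\lceil\log_2K\rceil$.

For each row, prefix sums over the labels give all $K$ selection indicators in $O(n+K\log K)$ operations. A gene $g$ needs a counter only for the indices $k$ with $0\le\ell(g)-k<2R$, so the counters are updated in $O(nR)$ operations per row. Comparing and relabeling take $O(n^2)$ operations per round. We have $m_RR=O(m)$ and $n=O(m)$, so the total over all rounds is $O(mn\log K)$. ■
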